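# On the Division Rank of the Matching Polytope and of Gomory-Chvátal Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

The division operator of Lovász and Schrijver (1991) strengthens their matrix cuts by allowing a derived quadratic inequality to be divided by a linear function which is positive on the 0-1 cube. Lovász asked whether one iteration of this operator implies all Gomory-Chvátal cuts, and whether it yields the matching polytope. Dash (2001) showed that one iteration is not enough, and left the number of iterations open.

We determine this number in both cases, with and without the semidefiniteness condition. The fractional matching polytope of $K_{2n+1}$ has division rank exactly $n$, and we give the exact rank for every complete multipartite graph. For polytopes in the $d$-dimensional 0-1 cube, $\lceil d/2\rceil$ iterations imply every Gomory-Chvátal cut and every split cut, and for each $d$ some Gomory-Chvátal cut needs this many. Finally, we show that the worst-case integrality gap for matching after $r$ iterations is $1+\Theta(1/r)$.

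## 1 Introduction

Let $P$ be a polytope in the cube $Q=[0,1]^d$, and let $P_I$ be the convex hull of its 0-1 vectors. The operator $N$ of Lovász and Schrijver (1991) multiplies the inequalities defining $P$ by $x_i$ and $1-x_i$, replaces $x_i^2$ by $x_i$, and keeps the non-negative combinations which are linear. The semidefinite operator $N_+$ may also add squares of linear functions.

The same paper defines a stronger operator. If the combination equals $w(x)u(x)$, where $w$ and $u$ are linear and $u$ is positive on $Q$, then $w(x)\ge0$ is valid for $P_I$. Adding all such inequalities gives the *division operator* $\hat N$, or $\hat N_+$ when squares are allowed.

Division can save almost all iterations. The polytope defined in $Q$ by $x_1+\dots+x_d\ge\frac12$ has $N_+$-rank $d$ (Cook and Dash 2001) but $\hat N$-rank 1 (Dash 2001, Section 5.2). Lower bounds for $N_+$ therefore do not carry over. They are also harder to prove, since placing a point in $\hat N(P)$ requires a certificate for every denominator $u$.

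### 1.1 Overview of results

Dash (2001, Section 5.2) records two questions of Lovász: whether $\hat N(P)$ satisfies all Gomory-Chvátal cuts for $P$, and whether $\hat N$ turns the fractional matching polytope $FM(G)$ into the matching polytope. His Proposition 5.3 answers both negatively, by showing that $FM(K_{2n+1})$ has $\hat N_+$-rank at least 2 when $n\ge2$. We know of no later improvement of this bound.

Our lower bounds are proved for $\hat N_+$ and our upper bounds for $\hat N$, so each holds for both operators.

**The matching polytope**

The rank of $FM(K_{2n+1})$ is a standard test for lift-and-project operators. It is $n$ for $N_+$ (Stephen and Tunçel 1999), and $2n-1$ for the Sherali-Adams hierarchy (Mathieu and Sinclair 2009). Au and Tunçel (2016) proved a lower bound of $\sqrt{2n}-\frac32$ for the polyhedral Bienstock-Zuckerberg operator.

Our main result is that the division rank is exactly $n$ (Theorem 4.4). More generally, let $\tau(G)$ be the least number of vertices whose deletion makes $G$ bipartite. The division rank of $FM(G)$ is at most $\lceil\tau(G)/2\rceil$, with equality for all complete multipartite graphs.

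The proof of Stephen and Tunçel rests on the point $\frac1{2n}\mathbf 1$, which lies in $N_+^{n-1}(FM(K_{2n+1}))$. Division removes this point within $\lceil n/2\rceil$ iterations (Proposition 6.1), so a different witness is needed. We show that a small ball around the centre of the blossom facet survives.

**Gomory-Chvátal cuts**

An inequality with a branch-and-bound proof having $L$ leaves, with branching on variables, is valid after $\lfloor\log_2L\rfloor$ iterations of $\hat N$ (Proposition 3.2). A refinement shows that $\lceil d/2\rceil$ iterations imply all Gomory-Chvátal cuts and all split cuts, and give the integer hull of every 0-1 knapsack relaxation. This bound is attained for every $d$ (Theorem 5.2). For $N_+$ the corresponding number is $d$, by the example above.

**Integrality gaps**

The ball in the proof of Theorem 4.4 may be very small, so that proof gives no useful integrality gap. By a separate argument we show that the maximum of $\sum_e x_e$ over $FM(K_{2n+1})$ stays at $n+\frac12$ for a linear number of iterations (Theorem 6.5). Hence the worst-case gap after $r$ iterations is $1+\Theta(1/r)$. We do not determine the best constants in these two statements.

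### 1.2 Organization

Section 2 contains definitions and basic properties. Section 3 develops one tool for upper bounds and one for lower bounds. These are applied to matchings in Section 4 and to Gomory-Chvátal cuts in Section 5. Section 6 treats integrality gaps.

## 2 The division operator

### 2.1 Definition

Throughout, $P$ is a closed convex subset of $Q=Q_d=[0,1]^d$. For $x\in\mathbb R^d$ let $\bar x=(1,x)\in\mathbb R^{d+1}$. Let $\overline P$ be the cone generated by the vectors $\bar x$ with $x\in P$, where $\overline\emptyset=\{0\}$.

We identify $w\in\mathbb R^{d+1}$ with the linear function $w(x)=w^T\bar x$, so that $e_0$ is the constant 1. The $2d$ functions $x_i$ and $1-x_i$ are called *literals*. We write $P[\ell]=\{x\in P:\ell(x)=1\}$.

A linear function $u$ is *positive* if $u(x)>0$ for all $x\in Q$. Such a function is a positive constant plus a non-negative combination of literals, and the sum of all literals is constant. Hence

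$$u=\sum_\ell a_\ell\,\ell,\qquad\text{with } a_\ell>0\text{ for every literal }\ell. \tag{2.1}$$

Let $M(P)$ be the cone of symmetric matrices $Y$ of order $d+1$ such that

$$Y\ell\in\overline{P[\ell]}\quad\text{for every literal }\ell. \tag{2.2}$$

This combines the usual conditions $Y\ell\in\overline P$ and $y_{ii}=y_{0i}$, and it implies $Ye_0\in\overline P$. Let $M_+(P)$ consist of the positive semidefinite matrices in $M(P)$. Then $N(P)=\{x:\bar x\in M(P)e_0\}$.

We call $w$ an *$\hat N$-cut* for $P$ if there is a positive $u$ such that

$$w^TYu\ge0\quad\text{for all }Y\in M(P).$$

For polytopes this agrees with the description in Section 1, by linear programming duality. The set $\hat N(P)$ consists of all $x$ with $w(x)\ge0$ for every $\hat N$-cut $w$. Using $M_+(P)$ instead gives $\hat N_+$-cuts and $\hat N_+(P)$. Both sets are closed and convex, and

$$P_I\subseteq\hat N_+(P)\subseteq\hat N(P)\subseteq P.$$

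When $d=0$ the operators are taken to be the identity.

The *$\hat N$-depth* of an inequality is the least $t$ for which it is valid for the $t$th iterate $\hat N^t(P)$. The *$\hat N$-rank* of $P$ is the least $t$ with $\hat N^t(P)=P_I$. The same terms are used for $\hat N_+$.

### 2.2 Basic properties

The next three lemmas also hold for $\hat N_+$, with the same proofs. The first is Lemma 1.7 of Lovász and Schrijver (1991). The others are analogues of Lemmas 3.4 and 3.6 of Dash (2001).

**Lemma 2.1** *A point $x$ belongs to $\hat N(P)$ if and only if $\bar x\in M(P)u$ for every positive $u$.*

**Proof:** The entries of $Y\in M(P)$ lie between $0$ and $y_{00}$, and $e_0^TYu\ge y_{00}\min_Qu$. So $Y$ is bounded whenever $Yu$ is, and the cone $M(P)u$ is closed. The result follows from the separation theorem. □

**Lemma 2.2** *Let $f:Q_d\to Q_{d'}$ be a map each of whose coordinates is a literal, $0$ or $1$. If $f(P)\subseteq R$, with $R\subseteq Q_{d'}$ closed and convex, then $f(\hat N^t(P))\subseteq\hat N^t(R)$ for all $t$.*

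**Proof:** It suffices to take $t=1$. Write $\overline{f(x)}=A\bar x$. The matrix $A^T$ takes positive functions to positive functions, and takes each literal to a literal, $0$ or $e_0$. By (2.2), $Y\in M(P)$ implies $AYA^T\in M(R)$.

Let $x\in\hat N(P)$ and let $u$ be positive on $Q_{d'}$. Choose $Y\in M(P)$ with $YA^Tu=\bar x$. Then $AYA^Tu=\overline{f(x)}$. □

In particular the operators are monotone. Applying the lemma to an embedding and to the inverse projection shows that coordinates which are identically 0 or identically 1 on $P$ can be ignored.

**Lemma 2.3** *Let $g\ge0$ be valid for $P$, and let $F=\{x:g(x)=0\}$. Then $\hat N^t(P)\cap F=\hat N^t(P\cap F)$ for all $t$. In particular this holds for faces of $Q$.*

**Proof:** Again take $t=1$. One inclusion follows from monotonicity. For the other, let $x\in\hat N(P)\cap F$, let $u$ be positive, and write $\bar x=Yu$ with $Y\in M(P)$. By (2.1), $0=\sum_\ell a_\ell\,g^TY\ell$. Every term is non-negative, so every term is zero. Thus $Y\in M(P\cap F)$. □

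## 3 Bounds on depth

### 3.1 Branching trees

One iteration of $N$ carries out one branching step. We show that one iteration of $\hat N$ carries out a whole chain of such steps.

**Lemma 3.1** *Let $\ell_1,\dots,\ell_s$ be literals and let $\ell_{s+1}=e_0$. For $1\le j\le s+1$, let $F_j$ be the face of $Q$ on which $\ell_1=\dots=\ell_{j-1}=0$ and $\ell_j=1$. If $w\ge0$ is valid for each $P\cap F_j$, then it is valid for $\hat N(P)$.*

**Proof:** Fix $\epsilon>0$. On the compact set $\{x\in P[\ell_j]:w(x)\le-\epsilon\}$ the function $\sum_{i<j}\ell_i$ is positive. Hence there is a $C\ge0$ such that, for every $j$,

$$w+2\epsilon\ \ge\ \epsilon-C\sum_{i<j}\ell_i\quad\text{on }P[\ell_j].$$

Let $Y\in M(P)$ and put $p_j=e_0^TY\ell_j\ge0$. Since $Y\ell_i\in\overline Q$, we have $\ell_i^TY\ell_j=\ell_j^TY\ell_i\le p_i$. Applying the inequality above to $Y\ell_j$ gives

$$(w+2\epsilon e_0)^TY\ell_j\ \ge\ \epsilon p_j-C\sum_{i<j}p_i .$$

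Choose positive numbers $a_{s+1},a_s,\dots,a_1$, in this order, with $\epsilon a_i\ge C\sum_{j>i}a_j$. The function $u=\sum_ja_j\ell_j$ is positive and does not depend on $Y$, and $(w+2\epsilon e_0)^TYu\ge0$. So $w+2\epsilon e_0$ is an $\hat N$-cut for every $\epsilon>0$. □

A *branching tree* is a binary tree whose nodes are faces of $Q$. The root is $Q$, and the two children of a node are obtained by fixing one free variable to 0 and to 1.

The *order* of a leaf is 0. If the children of a node have different orders, the node has the larger of the two. If both have order $t$, the node has order $t+1$. The order of a tree is that of its root; this is the rank of Ehrenfeucht and Haussler (1989). A tree of order $t$ has at least $2^t$ leaves.

**Proposition 3.2** *Suppose $w\ge0$ is valid for $P\cap F$ for every leaf $F$ of a branching tree of order $t$. Then it is valid for $\hat N^t(P)$.*

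**Proof:** We use induction on $t$; the case $t=0$ is trivial. Walk from the root to a leaf, always moving to a child of largest order. Let $F_1,\dots,F_s$ be the children not taken, and let $F_{s+1}$ be the leaf reached. These faces have the form required in Lemma 3.1, and each has order at most $t-1$.

By induction and Lemma 2.3, $w\ge0$ is valid for $\hat N^{t-1}(P\cap F_j)=\hat N^{t-1}(P)\cap F_j$. Now apply Lemma 3.1 to $\hat N^{t-1}(P)$. □

Rapidly decreasing weights are used in a similar way to represent decision trees of low order by polynomial threshold functions; see Blum (1992) and Klivans and Servedio (2004).

### 3.2 Facets

The following observation underlies Proposition 5.3 of Dash (2001). It is immediate from (2.1).

**Lemma 3.3** *Suppose some $Y\in M_+(P)$ satisfies $w^TY\ell\le0$ for all literals $\ell$, with strict inequality for at least one. Then $w$ is not an $\hat N_+$-cut for $P$.* □

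To iterate this, we need to know points of $\hat N_+(P)$ from which the next matrix can be built. The next lemma supplies a ball of such points. It only needs points very close to the integer hull, so the size of the ball does not matter. Small perturbations of integral solutions were used for $N_+$ by Au and Tunçel (2023).

**Lemma 3.4** *Let $P_I$ be full-dimensional, and let $w\ge0$ define a facet of $P_I$. Let $S$ be the set of 0-1 vectors in this facet, let $b$ be their average, and let $X=\sum_{z\in S}\bar z\bar z^T$. Suppose a symmetric matrix $Z$ satisfies:*

*(i) $(X+\epsilon Z)\ell\in\overline{P[\ell]}$ for every literal $\ell$ and all small $\epsilon>0$;*

*(ii) $w^TZ\ell<0$ for every literal $\ell$;*

*(iii) $w^TZw>0$.*

*Then $b$ is an interior point of $\hat N_+(P)$.*

**Proof:** The matrix $X$ is positive semidefinite, and its kernel is spanned by $w$. Let $\mu$ be its least positive eigenvalue, and put $Y=X+\epsilon Z$. For $v\perp w$ and real $\lambda$,

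$$(v+\lambda w)^TY(v+\lambda w)\ \ge\ (\mu-\epsilon\|Z\|)\|v\|^2-2\epsilon\|Zw\|\,|\lambda|\,\|v\|+\epsilon\lambda^2\,w^TZw .$$

By (iii), the right-hand side is non-negative for all $v$ and $\lambda$ once $\epsilon$ is small. Together with (i), this gives $Y\in M_+(P)$ for some $\epsilon>0$.

By (ii), $w^TY\ell=\epsilon\,w^TZ\ell<0$ for every literal. These strict inequalities persist when $w$ is perturbed. By Lemma 3.3, no function close to $w$ is an $\hat N_+$-cut.

Let $\mathcal C$ be the closure of the set of $\hat N_+$-cuts of length 1. It is compact, and its members are non-negative on $P_I$. A member vanishing at $b$ would vanish on all of $S$, and so would be a positive multiple of $w$, which we have just excluded. Hence $\rho=\min\{g(b):g\in\mathcal C\}$ is positive. Every point within distance $\rho$ of $b$ satisfies all $\hat N_+$-cuts. □

## 4 The matching polytope

Let $G=(V,E)$ be a simple graph. For $U\subseteq V$, let $\gamma(U)$ be the set of edges with both ends in $U$, and let $\delta(U)$ be the set with exactly one. For $D\subseteq E$, write $x(D)=\sum_{e\in D}x_e$. Define

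$$FM(G)=\{x\in[0,1]^E: x(\delta(v))\le1\text{ for all }v\in V\}.$$

Edmonds (1965) proved that $FM(G)_I$ is obtained by adding the *blossom inequalities* $x(\gamma(U))\le(|U|-1)/2$ for all sets $U$ of odd size.

For a literal $\ell$ we define a graph $G_\ell$. If $\ell=1-x_e$, delete the edge $e$. If $\ell=x_e$, delete both ends of $e$. After ignoring the coordinates of deleted edges, which are fixed at 0 or 1, the face $FM(G)[\ell]$ is $FM(G_\ell)$. With this identification, Lemmas 2.2 and 2.3 give

$$\hat N^t(FM(G))[\ell]=\hat N^t(FM(G_\ell)), \tag{4.1}$$

and likewise for $\hat N_+$.

We begin with the upper bound.

**Lemma 4.1** *Let $|U|=2n+1$ and $t\ge0$, and suppose $U$ contains a stable set $A$ with $|A|\ge n+1-t$. Then $x(\gamma(U))\le n$ is valid for $\hat N^t(FM(G))$.*

**Proof:** We use induction on $t$. If $|A|\ge n+1$, the inequality follows from the degree constraints at the vertices of $U\setminus A$. This covers $t=0$.

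So let $|A|\le n$ and $t\ge1$, and put $P=\hat N^{t-1}(FM(G))$. Let $e\in\gamma(U\setminus A)$. Deleting the ends of $e$ from $U$ leaves a set of size $2(n-1)+1$ containing $A$, and $|A|\ge(n-1)+1-(t-1)$. By induction and (4.1), $x(\gamma(U))\le n$ is valid for $P[x_e]$.

If $x\in P$ has $x_e=0$ for all such $e$, then the degree constraints at $A$ give $x(\gamma(U))\le|A|\le n$. Now apply Lemma 3.1 to the literals $x_e$ with $e\in\gamma(U\setminus A)$. □

A graph is *$k$-factor-critical* if it has at least $k+2$ vertices and the deletion of any $k$ vertices leaves a graph with a perfect matching; see Favaron (1996). We only use odd $k$, so that $|V|=2n+1$. A matching with $n$ edges is *near-perfect*. The facts in the next lemma are standard, and we include the short proof.

**Lemma 4.2** *Let $G$ be $k$-factor-critical with $2n+1$ vertices, where $k\ge3$ is odd. Then every $G_\ell$ is $(k-2)$-factor-critical, and $x(E)\le n$ defines a facet of $FM(G)_I$.*

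**Proof:** The first claim is clear when $\ell=x_e$. For $\ell=1-x_e$, note that every degree in $G$ is at least $k+1$, since otherwise some $k$ deletions isolate a vertex.

Let $W$ be a set of $k-2$ vertices. Choose $v\notin W$, taking an end of $e$ if possible, and choose an edge $vv'\ne e$ with $v'\notin W$. A perfect matching of $G-W-v-v'$, together with $vv'$, is a perfect matching of $G-W$ which avoids $e$. This proves the first claim.

It follows that $G$ is 3-factor-critical and 1-factor-critical, and hence connected. Suppose a linear function vanishes on all near-perfect matchings. For adjacent edges $vv'$ and $vv''$, a perfect matching of $G-v-v'-v''$ can be completed by either edge, so these two edges have the same coefficient. As $G$ is connected, the function is a multiple of $n-x(E)$. Finally, $FM(G)_I$ is full-dimensional, since it contains 0 and the unit vectors. □

**Theorem 4.3** *Let $G$ be $(2r+1)$-factor-critical, where $r\ge0$. Then the average $b(G)$ of the incidence vectors of its near-perfect matchings is an interior point of $\hat N_+^r(FM(G))$. In particular, the blossom inequality for $V$ has $\hat N_+$-depth at least $r+1$.*

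**Proof:** We use induction on $r$. Let $r=0$. Every vertex is missed by some near-perfect matching. Also, every edge $vv'$ lies in one: take a perfect matching of $G-v$ and replace its edge at $v'$ by $vv'$. So $b(G)$ satisfies all inequalities defining $FM(G)$ strictly.

Let $r\ge1$, $|V|=2n+1$ and $|E|=m$. Then $n\ge2$, and $m>2n$ since all degrees are at least 2. Put $P=\hat N_+^{r-1}(FM(G))$ and $w=n-x(E)$. By Lemma 4.2, $w$ defines a facet of $P_I$.

We apply Lemma 3.4. Let $\chi^e$ be the incidence vector of the matching $\{e\}$, and define

$$Z=\frac{(n-1)(m-2)}{n}\,e_0e_0^T-\sum_{e\in E}\bar\chi^e(\bar\chi^e)^T .$$

Since $w(0)=n$ and $w(\chi^e)=n-1$,

$$Zw=(n-1)(m-2)e_0-(n-1)\binom{m}{\mathbf 1}=-(n-1)\binom{2}{\mathbf 1}.$$

Therefore $w^TZ\ell=-(n-1)<0$ for every literal, and $w^TZw=(n-1)(m-2n)>0$. These are (ii) and (iii).

To check (i), fix a literal $\ell$. The near-perfect matchings of $G$ with $\ell=1$ correspond to the near-perfect matchings of $G_\ell$. So, under the identification in (4.1), $X\ell$ is a positive multiple of $\overline{b(G_\ell)}$.

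As $e_0$ represents the empty matching, $Z$ is a linear combination of matrices $\bar z\bar z^T$ for matchings $z$. Hence $Z\ell$ is a linear combination of vectors $\bar z$ for matchings with $\ell(z)=1$. It follows that for small $\epsilon$, the vector $(X+\epsilon Z)\ell$ is a positive multiple of some $\bar x$, where $x$ lies in the affine hull of $FM(G)[\ell]$ and tends to $b(G_\ell)$ as $\epsilon\to0$.

By Lemma 4.2 and induction, $b(G_\ell)$ is an interior point of $\hat N_+^{r-1}(FM(G_\ell))$. By (4.1), $x\in P[\ell]$ for small $\epsilon$. This proves (i), and Lemma 3.4 completes the induction.

The last statement holds because $b(G)$ satisfies the blossom inequality with equality. □

**Theorem 4.4** *For every graph $G$, the $\hat N$-rank and the $\hat N_+$-rank of $FM(G)$ are at most $\lceil\tau(G)/2\rceil$. If $G$ is complete multipartite, both equal $\lceil\tau(G)/2\rceil$. In particular, both ranks of $FM(K_{2n+1})$ are exactly $n$.*

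**Proof:** Let $t=\lceil\tau(G)/2\rceil$. Any set of $2n+1$ vertices contains at least $2n+1-2t$ vertices inducing a bipartite graph. It therefore contains a stable set of size at least $n+1-t$. The upper bound follows from Lemma 4.1 and Edmonds' theorem.

Let $G$ be complete multipartite with parts of sizes $n_1\ge n_2\ge\dots\ge n_k$. Then $\tau(G)=n_3+\dots+n_k$, and we may assume $t\ge1$. Form $U$ by taking $n_2$ vertices from each of the first two parts and $2t-1$ vertices from the other parts.

Deleting any $2t-1$ vertices of $U$ leaves $2n_2$ vertices, at most $n_2$ from each part. List them part by part, and match the $i$th with the $(i+n_2)$th. This shows that the subgraph induced by $U$ is $(2t-1)$-factor-critical. By Theorem 4.3 and Lemma 2.2, the blossom inequality for $U$ is not valid for $\hat N_+^{t-1}(FM(G))$.

Finally, $\tau(K_{2n+1})=2n-1$ for $n\geq 1$. □

Every other graph on $2n+1$ vertices has $\tau(G)\le2n-2$. So $K_{2n+1}$ is the only graph of that order with division rank $n$.

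## 5 Gomory-Chvátal cuts

An inequality is a *split cut* for $P$ if, for some integral vector $c$ and integer $c_0$, it is valid for both $P\cap\{c^Tx\le c_0\}$ and $P\cap\{c^Tx\ge c_0+1\}$. If the second set is empty, then $c^Tx\le c_0$ is a *Gomory-Chvátal cut*.

To use Proposition 3.2, we need a tree of low order which decides on which side of a hyperplane a 0-1 vector lies. For equal coefficients the least possible order is known; see Dahiya and Mahajan (2022, Proposition 2.8). The next lemma shows that arbitrary coefficients do not raise the worst case.

**Lemma 5.1** *Suppose the hyperplane $c^Tx=\theta$ in $\mathbb R^d$ contains no 0-1 vector. Then there is a branching tree of order at most $\lceil d/2\rceil$ none of whose leaves meets the hyperplane.*

**Proof:** After dropping, complementing and reordering variables, we may assume $0<c_1\le\dots\le c_d$. Branch on $x_d,x_{d-1},\dots$ in this order, stopping as soon as a face misses the hyperplane.

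A node has *level* $i$ if its free variables are $x_1,\dots,x_i$. Its *offset* is the value of $2|c^Tx-\theta|$ at its centre. If a node of level $i$ and offset $z$ is not a leaf, then $z<c_1+\dots+c_i$, and its children have offsets $z+c_i$ and $|z-c_i|$.

Let the tree have order $t\ge1$. Walk down from the root until the first node of order 1 is reached. At a node of level $i$, offset $z$ and order at least 2, proceed as follows.

- If the children have different orders, move to the one of larger order and set $s_i=1$.
- If they have the same order, move to a child with offset $z+c_i$ and set $s_i=-1$.

The walk ends at some level $j\ge1$. Set $s_1=\dots=s_j=1$. The order is unchanged in the first case and drops by one in the second, so exactly $t-1$ of the signs are negative.

Let $S_i=s_1c_1+\dots+s_ic_i$, and let $z_i$ be the offset of the node visited at level $i$. We have $z_j<S_j$, and $z_i\le z_{i-1}+s_ic_i$ for $i>j$. Hence $S_i>z_i\ge0$ for $i\ge j$. Clearly $S_i>0$ for $1\le i<j$ as well. Summation by parts gives

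$$d-2(t-1)=\sum_{i=1}^ds_i=\frac{S_d}{c_d}+\sum_{i=1}^{d-1}S_i\Big(\frac1{c_i}-\frac1{c_{i+1}}\Big)>0 .$$

Therefore $t\le\lceil d/2\rceil$. □

**Theorem 5.2** *Let $d\ge1$ and $t=\lceil d/2\rceil$.*

*(i) For every closed convex $P\subseteq Q_d$, the set $\hat N^t(P)$ satisfies all split cuts for $P$. It is also contained in $\{x\in Q:c^Tx\le c_0\}_I$ for every real inequality $c^Tx\le c_0$ valid for $P$.*

*(ii) For the polytope $\{x\in Q_d:\sum_ix_i\le t-\frac12\}$, the Gomory-Chvátal cut $\sum_ix_i\le t-1$ has $\hat N$-depth and $\hat N_+$-depth exactly $t$.*

**Proof:** (i) We may assume $c\ne0$. For a split cut, apply Lemma 5.1 with $\theta=c_0+\frac12$. The vertices of a leaf all satisfy $c^Tx\le c_0$, or all satisfy $c^Tx\ge c_0+1$. So the cut is valid for the intersection of $P$ with each leaf, and Proposition 3.2 applies.

For the second statement, choose $\theta>c_0$ so that no 0-1 vector has $c_0<c^Tx\le\theta$. Each leaf is then disjoint from $P$ or contained in $\{x\in Q:c^Tx\le c_0\}_I$. Apply Proposition 3.2 to each inequality valid for this set.

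(ii) Let $P_{d,a}=\{x\in Q_d:\sum_ix_i\le a+\frac12\}$, where $a$ is an integer. We prove by induction on $r$ that, for $0\le r\le\min\{a,d-a-1\}$,

$$\Big(\frac ad+\eta\Big)\mathbf 1\in\hat N_+^r(P_{d,a})\quad\text{for all small }\eta\ge0. \tag{5.1}$$

This is clear for $r=0$. Let $r\ge1$, so that $1\le a\le d-2$. Put $P=\hat N_+^{r-1}(P_{d,a})$ and $w=a-\sum_ix_i$. Then $P_I$ is full-dimensional and $w$ defines a facet of it.

Let $Z=\sum\bar z\bar z^T$, where the sum is over all 0-1 vectors with $a+1$ ones. Each such vector has $w(z)=-1$, and each literal equals 1 at one of them. Hence conditions (ii) and (iii) of Lemma 3.4 hold.

The face $P_{d,a}[\ell]$ is a copy of $P_{d-1,a'}$, where $a'=a-1$ or $a'=a$. In both cases $r-1\le\min\{a',d-a'-2\}$. By symmetry, $(X+\epsilon Z)\ell$ represents a point $(\frac{a'}{d-1}+\eta)\mathbf 1$ in the coordinates of this face, where $\eta>0$ tends to 0 with $\epsilon$. By induction and Lemmas 2.2 and 2.3, condition (i) holds. Lemma 3.4 now gives (5.1).

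Taking $a=r=t-1$ shows that the depth is at least $t$. Part (i) shows that it is at most $t$. □

## 6 Fractional perfect matchings

A *fractional perfect matching* is a point of $FM(G)$ with $x(\delta(v))=1$ for all $v$. In a graph of odd order these points violate the blossom inequality for $V$ by the largest possible amount. We first show that division removes them well before it reaches the matching polytope.

**Proposition 6.1** *If $n\le2r$, then $\hat N^r(FM(K_{2n+1}))$ contains no fractional perfect matching.*

**Proof:** Let $R_n$ be the face of fractional perfect matchings of $K_{2n+1}$, so that $R_0=\emptyset$. By Lemma 2.3, we must show that $\hat N^r(R_n)=\emptyset$. We use induction on $r$.

Let $1\le n\le2r$ and put $P=\hat N^{r-1}(R_n)$. No point of $P$ has two coordinates equal to 1. For adjacent edges this follows from the degree equations. For disjoint edges it follows from the induction hypothesis for $R_{n-2}$.

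Fix an edge $e$, and let $Y\in M(P)$ have $y_{00}=1$. Suppose $y_{0e}=1$. Then $Y(1-x_e)=0$, so by symmetry every column of $Y$ lies in $\overline{P[x_e]}$. The columns of all other edges must then be zero. Thus $Ye_0$ represents the matching $\{e\}$, which is not in $P$, a contradiction.

By compactness there is an $\eta>0$ with $y_{00}-y_{0e}\ge\eta\,y_{00}$ for all $Y\in M(P)$. Now let $x\in\hat N(P)$ and $\epsilon>0$. Write $\bar x=Yu$, where $Y\in M(P)$ and $u=(1-x_e)+\epsilon x_e$. Then $1\ge y_{00}-y_{0e}\ge\eta\,y_{0e}$, so the $e$th coordinate of $x$ is $\epsilon y_{0e}\le\epsilon/\eta$. As $\epsilon$ and $e$ are arbitrary, $x=0$. But $0\notin P$. □

The rest of this section shows that a linear number of iterations is still needed. We use parity equations on an expander, as Grigoriev (2001) did for Positivstellensatz refutations of the parity principle, and Buresh-Oppenheim et al. (2006) did for $N_+$. The local averages in Section 6.1 come from that line of work. The additional step needed for division is Lemma 6.3.

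### 6.1 Parity equations

Let $H$ be a connected simple cubic graph on $h$ vertices. Assume that deleting any set of at most $k$ edges leaves a component with more than $h/2$ vertices. We call the other components *small*.

Fix a vertex $v^*$ and an edge $e^*$ at $v^*$. Put $s_{v^*}=-1$, and $s_v=1$ for all other vertices. We consider the equations

$$\prod_{e\in\delta(v)}y_e=s_v\quad(v\in V(H)),\qquad y_e\in\{-1,1\}. \tag{6.1}$$

These are turned into a matching problem by the triangle construction of Fisher (1966). Replace each vertex $v$ by a triangle on the vertices $(v,e)$, $e\in\delta(v)$. For each edge $e=vv'$, join $(v,e)$ to $(v',e)$. Then subdivide once the edge which comes from $e^*$. The resulting graph $G_H$ has $3h+1$ vertices and maximum degree 3.

We define an affine map $\phi$ from $\mathbb R^{E(H)}$ to $\mathbb R^{E(G_H)}$. Let $z_{v,e}=(1+y_e)/2$, except that $z_{v^*,e^*}=(1-y_{e^*})/2$.

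- The edge leaving a triangle at $(v,e)$ gets the value $z_{v,e}$.
- If $\delta(v)=\{a,b,c\}$, the triangle edge opposite $(v,a)$ gets the value $(1+z_{v,a}-z_{v,b}-z_{v,c})/2$.

The vector $\phi(y)$ satisfies all degree equations identically. Equation (6.1) at $v$ says that one or three of $z_{v,a},z_{v,b},z_{v,c}$ equal 1. So each coordinate of $\phi$ depends only on the three variables at some vertex $v$, and is 0 or 1 when these satisfy (6.1) at $v$.

**Admissible assignments.** Let $S\subseteq E(H)$ with $|S|\le k$. An assignment $\alpha:S\to\{-1,1\}$ is *admissible* if

$$\prod_{e\in\delta(C)}\alpha_e=\prod_{v\in C}s_v\quad\text{for every small component }C\text{ of }H-S.$$

We write $|\alpha|=|S|$. The empty assignment is admissible. If $\delta(v)\subseteq S$, then $\{v\}$ is a small component, so $\alpha$ satisfies (6.1) at $v$.

Suppose $|S|<k$, and add an edge $e$ to $S$. There are three cases.

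- If $e$ is not a bridge of $H-S$, the conditions do not change.
- If $e$ is a bridge of the large component, one condition involving $y_e$ is added.
- If $e$ is a bridge of a small component, one condition is replaced by two. Both involve $y_e$, and their product is the old condition.

Thus restrictions of admissible assignments are admissible. Moreover, $\alpha$ has exactly one admissible extension to $S\cup\{e\}$ if $e$ is a bridge, and two otherwise. From now on all assignments are admissible.

If a function $g$ depends only on the variables in $T$, and $|S\cup T|\le k$, let $\mathbf E_\alpha[g]$ be its average over the extensions of $\alpha$ to $S\cup T$. The number of extensions at each step depends only on the domain, so this average does not depend on the choice of $T$.

We use $\mathbf E_\alpha$ only when $|\alpha|\le k-3$, and extend it by linearity to all quadratic polynomials. Let $g$ and $g'$ be linear, let $g'$ depend only on $T$, and let $|S\cup T|\le k-3$. Then

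$$\mathbf E_\alpha[g'g]\ \text{ is the average of }\ g'(\beta)\,\mathbf E_\beta[g]\ \text{ over the extensions $\beta$ of $\alpha$ to }S\cup T. \tag{6.2}$$

**Reduced forms.** Call an edge *fixed* by $S$ if it lies in $S$ or is a bridge of $H-S$, and *free* otherwise. Then $\mathbf E_\alpha[y_e]$ is $\pm1$ for fixed edges and $0$ for free edges.

Each edge $e\notin S$ defines a coordinate functional $\lambda_e$ on the cycle space of $H-S$ over $GF(2)$. An edge is a bridge exactly when it lies on no cycle. Hence, for $T$ disjoint from $S$,

$$e\text{ is fixed by }S\cup T\iff\lambda_e\in\operatorname{span}\{\lambda_f:f\in T\}. \tag{6.3}$$

Partition the free edges into classes according to $\lambda_e$. By (6.3), two edges in different classes take all four pairs of values in extensions of $\alpha$. For two edges $e,f$ in the same class there are just two extensions, and each variable takes both values. So $y_f=\pm y_e$, with a sign determined by $\alpha$.

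Choose a set $R$ containing one edge from each class. In a linear function $g$, replace each fixed variable by its value, and each free variable by its signed representative. This gives the *reduced form* $g_0+\sum_{e\in R}g_ey_e$. For every extension $\beta$ of $\alpha$ with $|\beta|\le k-3$, we then have

$$\mathbf E_\alpha[g]=g_0,\qquad \mathbf E_\alpha[g^2]=g_0^2+\sum_{e\in R}g_e^2,\qquad \mathbf E_\beta[g]=g_0+\sum_{e\in R}g_e\,\mathbf E_\beta[y_e]. \tag{6.4}$$

Let $\|g\|_\alpha=\max_{e\in R}|g_e|$, or $0$ if $R$ is empty.

**Lemma 6.2** *Let $g$ be linear, and let $\beta$ extend $\alpha$ by a set $T$ of edges, with $|\beta|\le k-3$. Then*

$$|\mathbf E_\beta[g]-\mathbf E_\alpha[g]|\le3|T|\,\|g\|_\alpha .$$

*If $T\subseteq\delta(v)$ for some vertex $v$, the bound improves to $3\|g\|_\alpha$.*

**Proof:** Let $D$ be the set of edges in $R$ which are fixed by $S\cup T$. By (6.4) it suffices to bound $|D|$. The functionals $\lambda_e$, $e\in D$, are distinct and non-zero, and lie in the span in (6.3).

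If $T\subseteq\delta(v)$, this span has dimension at most 2, since every cycle uses an even number of edges at $v$. Hence $|D|\le3$.

In general, contract all edges of $H-S$ outside $D$. The resulting multigraph has edge set $D$. Its cycle space is the projection onto $D$ of the cycle space of $H-S$, and so has dimension at most $|T|$.

Since the functionals are distinct and non-zero, no vertex of this multigraph meets exactly one or two non-loop edges. So at most $2|D|/3$ vertices meet such edges, and a spanning forest has at most $2|D|/3$ edges. The cycle space therefore has dimension at least $|D|/3$, and $|D|\le3|T|$. □

### 6.2 The lower bound

Lemma 3.3 needs a violation which persists after conditioning on any one literal. The next lemma shows that any violation can be made this robust by first assigning a bounded number of variables.

**Lemma 6.3** *Let $g$ be linear, let $|\alpha|\le k-19$, and suppose $\mathbf E_\alpha[g]<0$. Then $\alpha$ has an extension $\beta$ with $|\beta|\le|\alpha|+13$ and $\mathbf E_\beta[g]<-3\|g\|_\beta$.*

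**Proof:** We construct assignments $\alpha_0=\alpha,\alpha_1,\dots$, and write $\mu_j=-\mathbf E_{\alpha_j}[g]$ and $\nu_j=\|g\|_{\alpha_j}$. If $\mu_j>3\nu_j$, we stop.

Otherwise $\nu_j\ge\mu_j/3>0$. Take a representative edge whose coefficient in the reduced form has absolute value $\nu_j$, and assign it the sign opposite to that of its coefficient. By (6.3), this fixes no other representative. So the new assignment $\alpha_{j+1}$ satisfies

$$\mu_{j+1}=\mu_j+\nu_j\ge\tfrac43\,\mu_j .$$

If we have not stopped at any $j\le13$, then

$$\mu_{14}\ge(4/3)^{13}(\mu_0+\nu_0)>42(\mu_0+\nu_0).$$

But Lemma 6.2 gives $\mu_{14}\le\mu_0+42\nu_0$, a contradiction. □

**Lemma 6.4** *If $|\alpha|+16r+3\le k$, then $x^\alpha=\mathbf E_\alpha[\phi(y)]$ is a fractional perfect matching in $\hat N_+^r(FM(G_H))$.*

**Proof:** The point $x^\alpha$ satisfies the degree equations, and each of its coordinates is an average of zeros and ones. This proves the case $r=0$.

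Let $r\ge1$ and put $P=\hat N_+^{r-1}(FM(G_H))$. We must show that a linear function $w$ with $w(x^\alpha)<0$ is not an $\hat N_+$-cut for $P$. Apply Lemma 6.3 to $g=w\circ\phi$ to obtain $\beta$, and define

$$Y=\mathbf E_\beta\big[\,\overline{\phi(y)}\ \overline{\phi(y)}^{\,T}\big].$$

This matrix is positive semidefinite, by the second equation in (6.4).

Let $\ell$ be a literal, and let $v$ be a vertex of $H$ on whose three variables $\ell\circ\phi$ depends. Let $\beta'$ range over the extensions of $\beta$ obtained by assigning the remaining edges at $v$. For each of them $\ell(x^{\beta'})$ is 0 or 1. By (6.2),

$$Y\ell\ \text{ is the average of the vectors }\ \ell(x^{\beta'})\,\overline{x^{\beta'}}.$$

Since $|\beta'|\le|\alpha|+16$, induction gives $x^{\beta'}\in P$. Hence $Y\ell\in\overline{P[\ell]}$, and $Y\in M_+(P)$.

By Lemma 6.2 and the choice of $\beta$,

$$w(x^{\beta'})=\mathbf E_{\beta'}[g]\le\mathbf E_\beta[g]+3\|g\|_\beta<0 .$$

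Thus $w^TY\ell\le0$ for every literal. For two complementary literals these numbers add up to $\mathbf E_\beta[g]<0$. By Lemma 3.3, $w$ is not an $\hat N_+$-cut. □

**Theorem 6.5** *There is a constant $0<\kappa\le1$ with the following property. For every $n\ge1$, some graph $G$ with $2n+1$ vertices and maximum degree at most 3 has a fractional perfect matching in $\hat N_+^{\lfloor\kappa n\rfloor}(FM(G))$. Moreover,*

$$\tfrac1{2n}\mathbf 1\in\hat N_+^{\lfloor\kappa n\rfloor}(FM(K_{2n+1})).$$

**Proof:** There is an $\eta>0$ such that, for every sufficiently large even $h$, some simple cubic graph $H$ on $h$ vertices satisfies $|\delta(W)|\ge\eta|W|$ whenever $|W|\le h/2$ (Bollobás 1988). If all components of $H-S$ have at most $h/2$ vertices, summing over them gives $2|S|\ge\eta h$. So we may take $k=\lceil\eta h/2\rceil-1$ in Section 6.1.

For large $n$, let $h$ be the largest even number with $3h\le2n$. Let $G$ consist of $G_H$ and a perfect matching on the remaining $2n-3h$ vertices. Apply Lemma 6.4 to the empty assignment with $r=\lfloor(k-3)/16\rfloor$, which is linear in $n$. Give the additional edges the value 1, and use Lemma 2.2. For the finitely many remaining $n$, take $\kappa$ so small that $\lfloor\kappa n\rfloor=0$, and let $G$ be an odd cycle.

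For the last statement, extend the point by zeros to $K_{2n+1}$ and average over all permutations of the vertices. These steps are justified by Lemma 2.2 and convexity. □

Let $\operatorname{gap}(r)$ be the supremum, over all graphs $G$ and non-zero weight vectors $c\ge0$, of the ratio between $\max\{c^Tx:x\in\hat N_+^r(FM(G))\}$ and the maximum weight of a matching.

**Corollary 6.6** *For every $r\ge1$,*

$$1+\frac{\kappa}{4r}\ \le\ \operatorname{gap}(r)\ \le\ 1+\frac1{2r+2}.$$

*The same bounds hold with $\hat N$ in place of $\hat N_+$.*

**Proof:** For the lower bound, take $n=\lceil r/\kappa\rceil\le2r/\kappa$ in Theorem 6.5. With unit weights the ratio is $1+1/(2n)$.

For the upper bound, let $x\in\hat N^r(FM(G))$ and $|U|=2n+1$. If $n\le r$, then Lemma 4.1 with $|A|=1$ gives $x(\gamma(U))\le n$. If $n>r$, the degree constraints give

$$x(\gamma(U))\le n+\tfrac12\le\Big(1+\frac1{2r+2}\Big)n .$$

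By Edmonds' theorem, $\frac{2r+2}{2r+3}\,x$ lies in the matching polytope. □

For $K_{2n+1}$, the maximum of $x(E)$ thus equals $n+\frac12$ for the first $\lfloor\kappa n\rfloor$ iterations. It falls below this value by iteration $\lceil n/2\rceil$, and first equals $n$ at iteration $n$. We have not located the first of these changes exactly.

**Question 6.7** Let $r_n$ be the least $r$ such that $\frac1{2n}\mathbf 1\notin\hat N_+^r(FM(K_{2n+1}))$. Does $r_n/n$ converge, and if so, to what limit?
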